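\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\def\ball{\mathbb{B}}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\eps{\varepsilon}
\def\GLMt{\textsf{GLM-tron}}
\def\Liso{\textsf{L-Isotron}}
\def\Anc{\textsf{Anchortron}}
\def\Fore{\textsf{Forecast}}
\def\Acal{\mathcal{A}}
\def\Tr{\mathrm{Tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Computational Price of Confidence in\\ Generalized Linear and Single Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kakade, Kalai, Kanade and Shamir (2011) showed that a generalized linear model with a monotone $1$-Lipschitz link and weights of norm $W$ can be learned efficiently from $m$ examples, to squared error about $W\sqrt{\log(1/\delta)/m}$ with probability $1-\delta$. Statistically the dependence on $\delta$ is loose, since the optimal error is of order $W/\sqrt m+\log(1/\delta)/m$. We show that for constant $W$, no polynomial-time learner can improve their bound by a factor $m^{\Omega(1)}$, assuming that learning parities with noise is subexponentially hard. We also determine what more time can buy. We give an improper learner that runs in time $2^{O(B)}$ times a polynomial and has error of order
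\[
\frac{W}{\sqrt m}+\frac{\log(1/\delta)}{m}+W\sqrt{\frac{\log(1/\delta)}{Bm}},
\]
with an extra factor $\log m$ in the first term if the link is unknown. Assuming near-exponential hardness of sparse noisy parities, this is optimal up to a factor $m^{o(1)}$ whenever $1\le W^2\le B\le m$, even for one fixed, known link.
\end{abstract}

\section{Introduction}

In a generalized linear model (GLM), a label $y$ depends on an input $x$ through $\E[y|x]=u(w\cdot x)$, for a known link $u$ and an unknown vector $w$. In a single index model (SIM), the link is unknown too. Least squares is non-convex in both models, but both can be learned in polynomial time under any bounded input distribution, as long as $u$ is monotone and Lipschitz. This was discovered by Kalai and Sastry \cite{KS09}. Kakade, Kalai, Kanade and Shamir \cite{KKKS11} then gave the $\GLMt$ algorithm for a known link, whose excess squared error with probability $1-\delta$ is
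\begin{equation}\label{eq:glmtron}
O\Big(W\sqrt{\log(m/\delta)/m}\Big),
\end{equation}
where $m$ is the sample size and $\norm{w}\le W$. For an unknown link and fixed $W$, they proved a dimension-free rate of order $(\log(m/\delta)/m)^{1/4}$ for their $\Liso$ algorithm.

At constant $\delta$, little room is left. The rate $W/\sqrt m$ is minimax optimal for a known link. For an unknown link, Hu, Tian and Yang \cite{HTY24} obtained the exponent $1/2$ in the bi-Lipschitz case, and for general links this exponent is implicit in the omniprediction algorithm of Okoroafor, Kleinberg and Kim \cite{OKK25}.

The dependence on $\delta$ is another matter. To reach error $\eps$, the bound \eqref{eq:glmtron} asks for about $(W^2/\eps^2)\log(1/\delta)$ examples, which is the cost of simply repeating a constant-confidence learner on fresh data. With unlimited computation, $O(W^2/\eps^2+\log(1/\delta)/\eps)$ examples suffice. One might expect a better algorithm to close this gap, as happened for heavy-tailed mean estimation \cite{Hop20}. This raises two questions. Can \eqref{eq:glmtron} be substantially improved in polynomial time? If not, how much time does each improvement cost?

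This paper answers both, under hardness assumptions for learning parities with noise (LPN). The answers are expressed by the quantity
\begin{equation}\label{eq:R}
R(B)=\frac{W}{\sqrt m}+\frac{K}{m}+W\sqrt{\frac{K}{Bm}},\qquad\text{where } K=\ln(1/\delta).
\end{equation}
We give an improper algorithm, $\Anc$, which attains error $O(R(B))$ in time $2^{O(B)}$ times a polynomial. It also handles SIMs, at the cost of a factor $\log m$ in the first term (Thm.~\ref{thm:upper}). Assuming subexponential hardness of LPN, we show that for constant $W$ the bound \eqref{eq:glmtron} is optimal among polynomial-time learners, up to a factor $m^{o(1)}$ (Thm.~\ref{thm:lpn}). Assuming near-exponential hardness of sparse LPN, we show that the whole curve $R(B)$ is optimal up to such a factor, provided that $1\le W^2\le B\le m$ (Thm.~\ref{thm:sparse}). The lower bounds hold for improper learners and for a fixed, known link.

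For example, take $W=1$ and $\delta=e^{-\sqrt m}$. Statistically this much confidence is free, and the optimal error is still of order $m^{-1/2}$. Under our assumptions, the best error in polynomial time is $m^{-1/4+o(1)}$, and the best error in time $\exp(m^{\beta})$ is $m^{-1/4-\beta/2+o(1)}$, for every $0<\beta\le 1/2$.

The closest earlier work on confidence concerns other problems. Cherapanamjeri et al.\ \cite{CHKRT20} asked whether heavy-tailed covariance estimation and regression have a computational barrier that appears only for small $\delta$, and gave evidence for one within the median-of-means framework. We do not settle their problems, but we exhibit a barrier of this kind for bounded data, by a reduction that applies to all algorithms. Georgiev and Hopkins \cite{GH22} observed that private algorithms with very small failure probability are robust, and so inherit hardness from robust estimation. We use the same principle, with label noise in the role of privacy. On the learning side, the closest result is a statistical query lower bound, quadratic in $1/\eps$, for margin halfspaces with random classification noise \cite{DDKWZ23}. That gap is already present at constant confidence, where GLMs in our setting have none. Tradeoffs between time and accuracy are also known for agnostic learning with a margin \cite{BS12}. We credit individual techniques where they are used.

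Kakade et al.\ remarked that learning GLMs is as hard as LPN if the model may be wrong, and that assuming a correct model makes it tractable. Our results show how far that assumption goes. With small probability, a correct model produces a sample that looks as if it came from a slightly wrong one. A learner that almost never fails must cope with such samples, and so it must solve LPN after all.

\section{Setting}

We use the setting of \cite{KKKS11}. Examples $(x,y)$ are i.i.d.\ on $\ball_d\times[0,1]$, where $\ball_d$ is the Euclidean unit ball. They satisfy $\E[y|x]=u(w\cdot x)$, where $\norm{w}\le W$ and $u:\reals\to[0,1]$ is non-decreasing and $1$-Lipschitz. The error of a hypothesis $h:\ball_d\to[0,1]$ is
\[
\eps(h)=\E\big[(h(x)-u(w\cdot x))^2\big].
\]
Throughout, $W\ge1$, $K=\ln(1/\delta)$ satisfies $3\le K\le m$, and $R(B)$ is given by \eqref{eq:R}.

In the lower bounds, a \emph{learner of size $T$} is a randomized Boolean circuit with at most $T$ gates. It reads $m$ examples and a test point $x$, and outputs $h(x)$, so the sample and the coins determine a hypothesis $h$. The circuit may depend arbitrarily on all numerical parameters. Any algorithm that trains and predicts in time $T$ gives a learner of size $\mathrm{poly}(T)$. Our hard distributions have $d=m$ and $y\in\{0,1\}$, and the coordinates of $x$ are rationals with $O(\log m)$ bits.

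Our assumptions involve a constant $\rho\in\{1/2,1/4,1/8,\ldots\}$. A \emph{noisy copy} of a sign is its product with an independent random sign of mean $\rho$. Thus $\rho=1/2$ is noise rate $1/4$, and a smaller $\rho$ only weakens the assumptions. A test \emph{distinguishes} a source of labeled examples if its acceptance probability drops by at least $1/10$ when the labels are replaced by independent uniform signs.

\begin{assumption}[LPN]\label{as:lpn}
Let $f\in\F_2^{\kappa}$ be a uniform secret. An example is a uniform linear functional $\varphi$ on $\F_2^\kappa$, labeled by a noisy copy of $(-1)^{\varphi(f)}$. There is a $\rho$ such that, for every $C$ and all large $\kappa$, no randomized circuit of size $2^{C\sqrt\kappa}$ distinguishes this source.
\end{assumption}

\begin{assumption}[Sparse LPN]\label{as:sparse}
Let $s:[n]\to\{\pm1\}$ be a uniform secret. An example of arity $r$ is a uniform tuple $(i_1,\ldots,i_r)\in[n]^r$, labeled by a noisy copy of $s(i_1)\cdots s(i_r)$. There is a $\rho$ such that, for all $C,\zeta>0$, every sufficiently large constant $r$, and all large $n$, no randomized circuit of size $2^{n^{1-\zeta}}$ distinguishes this source using $n^C$ examples.
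\end{assumption}

Hardness at the level of Assumption~\ref{as:lpn} is used in cryptography \cite{YZ16}, and the best known attack takes time $2^{O(\kappa/\log\kappa)}$ \cite{BKW03}. Assumption~\ref{as:sparse} is a near-exponential version of the assumptions in \cite{Ale03,Dan16}. It agrees with the time $\exp(n^{1-O(C/r)})$ of the best known algorithms \cite{RRS17}, and with sum-of-squares lower bounds \cite{KMOW17}.

\section{The $\Anc$ Algorithm}

The factor $W\sqrt{K}$ in \eqref{eq:glmtron} has a simple source. The analysis multiplies the label noise by the difference between the current score and the true score $w\cdot x$. Where the link is flat, this difference can be of order $W$ even when the predictions are accurate.

$\Anc$ (Algorithm~\ref{alg:main}) guesses a rough approximation $a(x)$ of the true score, which we call an \emph{anchor}. Among $2^{O(B)}$ guesses, one is likely to be within about $W/\sqrt B$ in root mean square. The algorithm then in effect learns the label $y+\lambda a(x)$ with the link $u(z)+\lambda z$, which has no flat parts. The noise now costs $K/(\lambda m)$, the error of the anchor costs $\lambda W^2/B$, and $\lambda$ is chosen to balance the two.

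\begin{algorithm}[t]
\caption{$\Anc$}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} examples $(x_t,y_t)_{t=1}^m$, a hold-out set of $m$ further examples, and parameters $W,\delta,B$.
\STATE $B:=\min\{B,\lfloor K\rfloor\}$;\quad $\lambda:=$ the largest power of two that is at most $\min\{1,\sqrt{KB/m}/W\}$;\quad $\Acal:=\emptyset$;
\FOR{$\lceil\log_2(4/\delta)\rceil$ rounds}
\STATE draw $\xi_1,\ldots,\xi_B\in\{\pm1\}^d$ uniformly and independently;
\STATE for each $c\in\mathbb{Z}^B$ with $\norm{c}_1\le4B$, add to $\Acal$ the function $x\mapsto\frac WB\sum_jc_j\,\xi_j\cdot x$, clipped to $[-W,W]$;
\ENDFOR
\FOR{each anchor $a\in\Acal$}
\STATE $\Phi(x,p):=\big(x,\,-\psi(p+\lambda a(x))\big)$;\quad $v^1:=0$;
\FOR{$t=1,\ldots,m$}
\STATE $h^t(x):=\Fore\big(p\mapsto v^t\cdot\Phi(x,p)\big)$;\quad $\hat y_t:=h^t(x_t)$;
\STATE $v^{t+1}:=v^t+(y_t-\hat y_t)\,\Phi(x_t,\hat y_t)$;
\ENDFOR
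\STATE $h_a:=\frac1m\sum_{t=1}^m h^t$;
\ENDFOR
\STATE {\bfseries Output:} the $h_a$ with the least squared error on the hold-out set.
\end{algorithmic}
\end{algorithm}

Two ingredients remain to be specified. The feature map $\psi$ takes values in a unit ball and represents the inverse of the modified link. It is defined in Lemma~\ref{lem:features}, and it is the only place where knowledge of $u$ is used. The procedure $\Fore$ takes a continuous function $F:[0,1]\to\reals$. It returns $1$ if $F(1)\ge0$, and otherwise returns $0$ if $F(0)\le0$. In the remaining case, it uses bisection to find a $p$ with $|F(p)|\le1$. Its output $p$ therefore always satisfies
\begin{equation}\label{eq:forecast}
(y-p)F(p)\le1\qquad\text{for all }y\in[0,1].
\end{equation}
The inner loop is an instance of defensive forecasting \cite{VTS05}. Testing the residuals against both $x$ and the inverse link follows \cite{GHKRW23,OKK25}.

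\begin{thm}\label{thm:upper}
For every integer $B\ge1$, $\Anc$ runs in time $2^{6B}$ times a polynomial in the input size, counting an evaluation of a known link as one step. With probability at least $1-\delta$, its output $h$ satisfies the following bounds, with universal constants.
\begin{enumerate}
\item (Known link) $\eps(h)\le O(R(B))$.
\item (Unknown link) $\eps(h)\le O\big(R(B)+W\log m/\sqrt m\big)$.
\end{enumerate}
\end{thm}

Consider a known link. The choice $B=\lceil\log_2m\rceil$ gives error $O(W/\sqrt m)$ in polynomial time whenever $\delta\ge m^{-O(1)}$, which removes the logarithm from \eqref{eq:glmtron} in that range. The choice $B=\lfloor K\rfloor$ gives error $O(W/\sqrt m+K/m)$ in time polynomial in the input size and $1/\delta$. Unlike $\GLMt$, the algorithm needs $W$ and $\delta$ as inputs, and its hypothesis is not itself a GLM.

\section{The Lower Bounds}

We use two fixed links, a shifted and clipped ReLU and a logistic link with a floor of $1/2$:
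\[
u_0(z)=\tfrac12+\min\big\{\max\{z,0\},\tfrac12\big\},\qquad u_1(z)=\tfrac12+\tfrac12\cdot\frac1{1+e^{-z}}.
\]
The learner may know the link, so the bounds apply to SIMs as well. We first record the statistical limit. Its proof is standard and appears in Appendix~\ref{app:stat}.

\begin{proposition}\label{prop:stat}
There is a universal $c>0$ with the following property. Let $1\le W^2\le m$ and $u\in\{u_0,u_1\}$. For every learner, of any size, there is a GLM with link $u$ and $\norm w\le W$ on which
\[
\Pr\big[\eps(h)\ge c\,(W/\sqrt m+K/m)\big]>\delta.
\]
\end{proposition}

By Thm.~\ref{thm:upper} this limit can be attained. The next theorem shows that polynomial-time learners are held to the larger bound \eqref{eq:glmtron}.

\begin{thm}\label{thm:lpn}
Suppose Assumption~\ref{as:lpn} holds, and fix $C>0$ and $\tau\in(0,1]$. For all large $m$, all $3\le K\le m$, and every learner of size $m^C$, there is a GLM with link $u_0$ and $\norm w\le1$ on which
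\[
\Pr\Big[\eps(h)\ge m^{-\tau}\sqrt{K/m}\Big]>\delta .
\]
The same holds with link $u_1$ and $\norm w\le m^{\tau}$.
\end{thm}

The second part shows that the link need not have a corner or be exactly flat, if the norm may grow as a small power of $m$. Under the sparse assumption we obtain the full tradeoff.

\begin{thm}\label{thm:sparse}
Suppose Assumption~\ref{as:sparse} holds, and fix $C>0$ and $\tau\in(0,1]$. For all large $m$, all $3\le K\le m$ and $1\le W^2\le B\le m$, and every learner of size $(2^Bm)^C$, there is a GLM with link $u_0$ and $\norm w\le W$ on which
\[
\Pr\big[\eps(h)\ge m^{-\tau}R(B)\big]>\delta .
\]
\end{thm}

The idea of both proofs is as follows. The link $u_0$ can express a conjunction of hidden signs that holds with a small probability $p$ and raises the mean label by about $\alpha$. A learner that misses the conjunction has error about $\alpha^2p$. Every Fourier coefficient of the conjunction equals $p$, so deleting its few low-degree terms moves the distribution by only about $\alpha^2p^2$ in $\chi^2$-divergence. If $m\alpha^2p^2\lesssim K$, a learner with failure probability $e^{-K}$ must still succeed after the deletion. But what remains is a mixture of long noisy parities, which is pseudorandom. This forces error about $\alpha\sqrt{K/m}$. Resisting time $2^B$ takes about $B$ hidden signs, and the norm constraint then allows $\alpha\approx W/\sqrt B$.

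Two ranges remain open. Because of the factor $m^{-\tau}$, the theorems separate computation from statistics only when $\log(1/\delta)\ge m^{\Omega(1)}$. We also do not claim that $R(B)$ is optimal when $W^2$ is much larger than $B$.

\section{Proofs}

\subsection{Proof of Thm.~\ref{thm:upper}}

Replacing $B$ by $\min\{B,\lfloor K\rfloor\}$ changes $R(B)$ by at most a constant factor, so we assume $B\le K$. Each round adds at most $2^B\binom{5B}{B}\le2^{6B}$ anchors. Hence $|\Acal|\le M:=2^{6B}\lceil\log_2(4/\delta)\rceil$, and $K':=\ln(4M/\delta)=O(K)$. Write $z_t=w\cdot x_t$ and $\bar y_t=u(z_t)$.

We first show that a good anchor exists, by Maurey's sampling argument \cite{Pis81}.

\begin{lemma}\label{lem:anchor}
For any fixed $x_1,\ldots,x_m\in\ball_d$, with probability at least $1-\delta/4$ some $a\in\Acal$ satisfies $\frac1m\sum_t(a(x_t)-z_t)^2\le16W^2/B$.
\end{lemma}
\begin{proof}
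Consider one round. Independently for each $j$, round $\xi_j\cdot w/W$ at random to a neighboring integer $c_j$, preserving its mean. Then $\E|c_j|=\E|\xi_j\cdot w|/W\le1$, and $\E[Wc_j\,\xi_j\cdot x]=w\cdot x$ for every $x\in\ball_d$. We also have $\E[c_j^2|\xi_j]\le(\xi_j\cdot w/W)^2+1/4$. Since $\E(\xi_j\cdot v)^4\le3\norm v^4$ for every $v$, Cauchy--Schwarz gives $\E(c_j\,\xi_j\cdot x)^2\le4$. Therefore
\[
\E\Big(\frac WB\sum_jc_j\,\xi_j\cdot x-w\cdot x\Big)^2\le\frac{4W^2}B ,
\]
and clipping can only reduce the difference. By two applications of Markov's inequality, with probability at least $1/2$ we have both $\norm c_1\le4B$ and the required bound. The rounds are independent, so all of them fail with probability at most $\delta/4$.
\end{proof}

Next we define $\psi$. Let $\bar u:\reals\to\reals$ agree with $u$ on $[-W,W]$ and continue with slope $1$ on both sides. Let $G$ be the inverse of $z\mapsto\bar u(z)+\lambda z$. The function $G$ is increasing and $(1/\lambda)$-Lipschitz. It maps the interval $I=[-\lambda W,1+\lambda W]$ into $[-W-1,W+1]\subseteq[-2W,2W]$. The algorithm evaluates $\psi$ only on $I$.

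\begin{lemma}\label{lem:features}
Let $\Gamma=1$ if $u$ is known and $\Gamma=\log m$ otherwise. One can compute in polynomial time a $16m$-Lipschitz map $\psi$ from $I$ to a Euclidean unit ball, for which some vector $\theta$ with $\norm\theta=O(\Gamma W)$ satisfies
\[
|\theta\cdot\psi(q)-G(q)|\le2W/\sqrt m\qquad\text{for all }q\in I.
\]
\end{lemma}
\begin{proof}
Take $J=2^\ell\in(4m,8m]$ equally spaced points $q_0<\cdots<q_{J-1}$, including the endpoints of $I$. We define $\psi$ at these points and interpolate linearly. The spacing is at least $1/(8m)$, which gives the Lipschitz bound. Since $1/\lambda\le2W\sqrt m$, the increase of $G$ between adjacent points is at most $(1/\lambda+2W)/(4m)\le W/\sqrt m$. It is therefore enough to achieve accuracy $W/\sqrt m$ at the grid points.

If $u$ is known, compute $G(q_i)$ to this accuracy by bisection in $[-2W,2W]$. Let $\psi(q_i)$ be the result divided by $2W$, and take $\theta=2W$.

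If $u$ is unknown, use one coordinate for each dyadic interval $D\subseteq\{0,\ldots,J-1\}$. Put $\omega=\lceil\sqrt{\ell+1}\rceil$ and $\psi(q_i)_D=\mathbf 1[i\in D]/\omega$. For the root, set $\theta_D=\omega G(q_0)$. For an interval $D$ with parent $D'$, set $\theta_D=\omega\,(G(q_{\min D})-G(q_{\min D'}))$. The sum $\theta\cdot\psi(q_i)$ telescopes to $G(q_i)$. On each level below the root, the coefficients are non-negative and sum to at most $4W\omega$, because $G$ is increasing. Hence $\norm\theta^2\le(\ell+1)(4W\omega)^2$.
\end{proof}

The main step bounds the error of $h_a$ in terms of the quality of its anchor.

\begin{lemma}\label{lem:pass}
For each fixed anchor $a$, with probability at least $1-2e^{-K'}$,
\[
\eps(h_a)\le O\left(\frac{\Gamma W}{\sqrt m}+\frac{K'}{\lambda m}+\frac\lambda m\sum_{t=1}^m(a(x_t)-z_t)^2\right).
\]
\end{lemma}
\begin{proof}
Write $a_t=a(x_t)$ and $g_t=G(\hat y_t+\lambda a_t)$. By \eqref{eq:forecast} and $\norm\Phi^2\le2$, each update increases $\norm{v^t}^2$ by at most $4$. So $\norm{v^{t}}\le2\sqrt m$ for all $t\le m+1$. Taking the inner product of $v^{m+1}$ with $(w,\theta)$ and using Lemma~\ref{lem:features}, we get
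\begin{equation}\label{eq:regret}
\sum_t(y_t-\hat y_t)(z_t-g_t)\le O(\Gamma W\sqrt m).
\end{equation}

The quantity $z_t-g_t$ is determined by $x_t$ and the earlier examples. By Hoeffding's lemma, the exponential of $4\lambda\sum_t(\bar y_t-y_t)(z_t-g_t)-2\lambda^2\sum_t(z_t-g_t)^2$ has expectation at most $1$. So with probability at least $1-e^{-K'}$,
\begin{equation}\label{eq:noise}
\sum_t(\bar y_t-y_t)(z_t-g_t)\le\frac\lambda2\sum_t(z_t-g_t)^2+\frac{K'}{4\lambda}.
\end{equation}

Now let $\Delta_t=\bar u(z_t)-\bar u(g_t)$. The definition of $G$ gives $\bar y_t-\hat y_t=\Delta_t+\lambda(a_t-g_t)$. Since $\bar u$ is non-decreasing and $1$-Lipschitz, $\Delta_t(z_t-g_t)\ge\Delta_t^2$. Thus
\begin{align}
(\bar y_t-\hat y_t)(z_t-g_t)
&\ge\Delta_t^2+\frac\lambda2\Big[(a_t-g_t)^2+(z_t-g_t)^2-(a_t-z_t)^2\Big]\notag\\
&\ge\frac13(\bar y_t-\hat y_t)^2+\frac\lambda2(z_t-g_t)^2-\frac\lambda2(a_t-z_t)^2.\label{eq:pointwise}
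\end{align}
The second step uses $\lambda\le1$ and the Cauchy--Schwarz bound $(\bar y_t-\hat y_t)^2\le(1+2\lambda)\big(\Delta_t^2+\frac\lambda2(a_t-g_t)^2\big)$. Sum \eqref{eq:pointwise} over $t$ and compare with the sum of \eqref{eq:regret} and \eqref{eq:noise}. The terms $(z_t-g_t)^2$ cancel, leaving
\begin{equation}\label{eq:online}
\frac13\sum_t(\bar y_t-\hat y_t)^2\le O(\Gamma W\sqrt m)+\frac{K'}{4\lambda}+\frac\lambda2\sum_t(a_t-z_t)^2 .
\end{equation}

Finally, $Z_t=(\bar y_t-\hat y_t)^2$ lies in $[0,1]$ and has mean $\eps(h^t)$ given the earlier examples. Since $e^{-Z}\le1-Z/2$ on $[0,1]$, the exponential of $\sum_t(\eps(h^t)/2-Z_t)$ has expectation at most $1$. So with probability at least $1-e^{-K'}$ we have $\sum_t\eps(h^t)\le2\sum_tZ_t+2K'$. By convexity, $\eps(h_a)\le\frac1m\sum_t\eps(h^t)$, and \eqref{eq:online} completes the proof.
\end{proof}

It remains to account for the hold-out step. For a fixed $h$, the variable $(h(x)-y)^2-(u(w\cdot x)-y)^2$ lies in $[-1,1]$, has mean $\eps(h)$, and has second moment at most $4\eps(h)$. By Bernstein's inequality, its hold-out average is within $\eps(h)/2+O(K'/m)$ of $\eps(h)$, except with probability $e^{-K'}$.

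The anchors are independent of the data, so we may take a union bound over $\Acal$, both here and in Lemma~\ref{lem:pass}. Together with Lemma~\ref{lem:anchor}, the total failure probability is at most $3Me^{-K'}+\delta/4=\delta$. Outside this event, the output $h$ satisfies
\[
\eps(h)\le3\min_{a\in\Acal}\eps(h_a)+O\Big(\frac Km\Big)\le O\Big(\frac{\Gamma W}{\sqrt m}+\frac K{\lambda m}+\frac{\lambda W^2}B\Big)=O\Big(\frac{\Gamma W}{\sqrt m}+R(B)\Big).
\]
For the running time, note that each function passed to $\Fore$ is $32m^{3/2}$-Lipschitz. Bisection therefore stops after $O(\log m)$ steps, and each anchor is processed in polynomial time. \qed

\subsection{From a confident learner to a test}\label{sec:test}

We write $\chi^2(Q\|P)=\E_P[(dQ/dP-1)^2]$. The following standard change of measure is where a small $\delta$ is used.

\begin{lemma}\label{lem:change}
Suppose $\chi^2(Q\|P)\le K/(3m)$. Let $E$ be an event determined by $m$ i.i.d.\ examples and independent coins. If $E$ has probability at most $\delta$ when the examples come from $P$, then it has probability at most $1/e$ when they come from $Q$.
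\end{lemma}
\begin{proof}
By Cauchy--Schwarz, the latter probability is at most $\sqrt{\delta\,(1+\chi^2(Q\|P))^m}\le e^{-K/2+K/6}\le1/e$.
\end{proof}

Our construction draws on three known ideas. A ReLU can express a conjunction \cite{GKKT17}, highly biased halfspaces have little Fourier weight on low degrees \cite{DDKWZ23}, and closeness to a function without low-degree terms obstructs agnostic learning \cite{DFTWW15}.

Fix positive integers $n,L,k$ and a power of two $\alpha\le1/2$. Put
\[
p=2^{-L},\qquad N=\sum_{j<k}\binom Lj,\qquad\eta=\sqrt{K/m}.
\]
An input is a uniform tuple $(i_1,\ldots,i_L)\in[n]^L$, which we identify with the vector $x=\frac1L(e_{i_1},\ldots,e_{i_L})\in\ball_{nL}$. We write labels as signs $\sigma=2y-1$.

A \emph{secret} $s$ consists of functions $s_1,\ldots,s_L:[n]\to\{\pm1\}$. Let $\nu(x)$ be the number of $j$ with $s_j(i_j)=-1$. For $S\subseteq[L]$, let $\pi_S(x)=\prod_{j\in S}s_j(i_j)$. Define
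\[
A(x)=\mathbf 1[\nu(x)=0]=p\sum_{S\subseteq[L]}\pi_S(x),\qquad \tilde A(x)=p\sum_{|S|\ge k}\pi_S(x).
\]
Then $|\tilde A|\le1$ and $|A-\tilde A|\le pN$ everywhere. We also write $A$ for the set $\{x:A(x)=1\}$, and we call $s$ \emph{balanced} if $p/2\le\Pr[A]\le2p$.

We consider three distributions, all with uniform $x$.
\begin{itemize}
\item Under $Q_0$, the label $\sigma$ is an independent uniform sign.
\item Under $Q_s$, we have $\E[\sigma|x]=\alpha\tilde A(x)$.
\item $P_s$ is any distribution whose conditional mean $\mu_s(x)=\E[\sigma|x]$ satisfies
\begin{equation}\label{eq:mu}
0\le\mu_s(x)\le1/2\quad\text{and}\quad|\mu_s(x)-\alpha A(x)|\le\alpha p\qquad\text{for all }x.
\end{equation}
\end{itemize}
In the next subsection we choose $P_s$ to be a GLM.

\begin{proposition}\label{prop:test}
Suppose $pN\le1/20$ and $\alpha pN\le\eta/4$. Suppose a learner satisfies $\Pr[\eps(h)\ge\alpha^2p/200]\le\delta$ on $P_s$, for every $s$. Consider the following test.
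\begin{enumerate}
\item Run the learner on $m$ examples, and let $H=\{x:h(x)\ge1/2+\alpha/4\}$.
\item Accept if the average of $\sigma\mathbf 1_H(x)$ over $\lceil6400/(\alpha p)^2\rceil$ fresh examples exceeds $\alpha p/8$.
\end{enumerate}
The test accepts with probability at least $0.6$ under $Q_s$, for every balanced $s$. It accepts with probability at most $0.01$ under $Q_0$.
\end{proposition}
\begin{proof}
Given $h$, Chebyshev's inequality shows that the average differs from its mean by less than $\alpha p/8$, with probability at least $0.99$. Under $Q_0$ this mean is zero, which proves the second claim.

Now fix a balanced $s$. The conditional means of $\sigma$ under $P_s$ and $Q_s$ differ by at most $\alpha p+\alpha pN\le\eta/2$. Hence
\[
\chi^2(Q_s\|P_s)=\E_x\left[\frac{(\alpha\tilde A(x)-\mu_s(x))^2}{1-\mu_s(x)^2}\right]\le\frac{\eta^2}3=\frac K{3m}.
\]
Let $\eps(h)$ denote the error with respect to $P_s$. By Lemma~\ref{lem:change}, the learner achieves $\eps(h)<\alpha^2p/200$ with probability at least $1-1/e$, even when it is trained on $Q_s$.

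Suppose this happens. On the symmetric difference of $H$ and $A$, the value $h(x)$ differs from $(1+\mu_s(x))/2$ by at least $\alpha/4-\alpha p/2\ge\alpha/5$. That set therefore has probability at most $25\eps(h)/\alpha^2\le p/8$. It follows that $\Pr[H\cap A]\ge3p/8$ and $\Pr[H]\le17p/8$, and so
\[
\E_{Q_s}[\sigma\mathbf 1_H(x)]=\alpha\,\E[\tilde A\,\mathbf 1_H]\ge\alpha\Big(\frac{3p}8-pN\cdot\frac{17p}8\Big)\ge\frac{\alpha p}4 .
\]
The test thus accepts with probability at least $0.99\,(1-1/e)>0.6$.
\end{proof}

\subsection{Choice of parameters}\label{sec:params}

This step is shared by Thms.~\ref{thm:lpn} and~\ref{thm:sparse}. For Thm.~\ref{thm:lpn} we set $W=B=1$ in all formulas, for both links, and note that then $R(B)\ge\eta$. In either theorem, a counterexample gives a learner with
\begin{equation}\label{eq:contra}
\Pr[\eps(h)\ge m^{-\tau}R(B)]\le\delta
\end{equation}
on every GLM allowed by the statement. Put $\gamma=\tau/4$ and $\Lambda=\lfloor\log_2m\rfloor$. All estimates below hold once $m$ exceeds a threshold that does not depend on $W$, $B$ or $K$.

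If $W\eta/\sqrt B\le m^{2\gamma}(W/\sqrt m+\eta^2)$, then \eqref{eq:contra} already contradicts Proposition~\ref{prop:stat}. So assume the opposite inequality. It implies
\begin{equation}\label{eq:regime}
W/\sqrt B\ge m^{2\gamma}\eta,\qquad B\le m^{1-4\gamma},\qquad R(B)\le2W\eta/\sqrt B .
\end{equation}
Let $n$ be the power of two in $[Bm^\gamma,2Bm^\gamma)$. Let $\alpha$ be the largest power of two that is at most $W/(\Lambda^2\sqrt n)$. By \eqref{eq:regime} and $W^2\le B$,
\begin{equation}\label{eq:alpha}
\eta\le m^{-\gamma}W/\sqrt B\le\alpha\le m^{-\gamma/2}.
\end{equation}
Choose the integer $L$ so that $p=2^{-L}$ satisfies
\[
\tfrac12\,m^{-\gamma}\eta<\alpha p\le m^{-\gamma}\eta .
\]
Since $m^{-1/2}\le\eta\le\alpha\le1/2$, we have $1/m\le p\le m^{-\gamma}$, and so $1\le L\le\Lambda$. By \eqref{eq:regime} we have $nL\le m$, and we pad the inputs with zeros to dimension $m$.

We now choose $P_s$. For real $z$ and $\Delta$, the weights $w_{j,i}=z-\Delta L\,\mathbf 1[s_j(i)=-1]$ give $w\cdot x=z-\Delta\nu(x)$.
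\begin{itemize}
\item For the link $u_0$, take $z=\Delta=\alpha/2$. Then $\mu_s=\alpha A$ exactly, and $\norm w\le\alpha L\sqrt{nL}\le W$.
\item For the link $u_1$, take $z=\ln(\alpha/(1-\alpha))$ and $\Delta=2\ln m$. Then $\mu_s=\alpha$ on $A$, and $0\le\mu_s\le2\alpha/m^2\le\alpha p$ elsewhere. Here $B=1$ and $|z|\le\ln m$, so $\norm w\le3L\sqrt{nL}\,\ln m\le m^\tau$.
\end{itemize}
In both cases $P_s$ is an allowed GLM that satisfies \eqref{eq:mu}. Moreover, by \eqref{eq:regime} and \eqref{eq:alpha},
\[
\frac{\alpha^2p}{200}\ge\frac{m^{-2\gamma}}{400}\cdot\frac{W\eta}{\sqrt B}\ge m^{-\tau}R(B).
\]
So \eqref{eq:contra} supplies the learner required by Proposition~\ref{prop:test}. The two numerical conditions of that proposition hold as soon as $k$ is chosen with
\begin{equation}\label{eq:N}
N\le m^\gamma/20 .
\end{equation}
The test uses $m+O(m^{1+2\gamma})\le m^2$ examples. If the learner has size $T$, the test has size $T\cdot\mathrm{poly}(m)$.

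It remains to generate examples from $Q_s$. Call a pair $(x,\sigma)$ an \emph{$S$-example} if $x$ is uniform and $\E[\sigma|x]=\alpha\pi_S(x)$. Pick $S\subseteq[L]$ uniformly at random. Output an $S$-example if $|S|\ge k$, and a draw from $Q_0$ otherwise. Since $x$ is independent of $S$, the result has distribution $Q_s$. Each proof below produces independent $S$-examples from its source, and produces draws from $Q_0$ when the source's labels are uniform.

\subsection{Proof of Thm.~\ref{thm:lpn}}

Fix $\beta\in(0,1/2)$ whose binary entropy is at most $\gamma/2$, and let $k=\lceil\beta\Lambda\rceil$. Then $N\le\sum_{j\le\beta\Lambda}\binom\Lambda j\le m^{\gamma/2}$, so \eqref{eq:N} holds.

We spread the LPN secret over the $L$ positions with a Reed--Solomon code, as in Shamir's secret sharing. A related resampling of LPN equations appears in \cite{BBTV25}. Write $n=2^b$, identify $[n]$ with the field $\F=\F_{2^b}$, and let $\Tr:\F\to\F_2$ be the trace. Fix distinct points $t_1,\ldots,t_L\in\F$. The polynomials over $\F$ of degree less than $k$ form an $\F_2$-vector space $V$ of dimension
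\[
\kappa=kb\ge\beta\gamma\Lambda^2 .
\]
Regard the LPN secret $f$ as a uniform element of $V$, and define $s_j(i)=(-1)^{\Tr(i\,f(t_j))}$. Each $f(t_j)$ is uniform in $\F$, so with probability at least $1-L/n$ all of them are non-zero. In that case each $s_j$ has mean zero, so $\Pr[A]=p$ and $s$ is balanced.

For $|S|\ge k$, consider the $\F_2$-linear map $M_S:\F^L\to V^*$ that sends $(i_1,\ldots,i_L)$ to the functional
\[
g\mapsto\sum_{j\in S}\Tr(i_j\,g(t_j)).
\]
This map is onto. Indeed, the trace form is non-degenerate, so a polynomial $g$ annihilated by the whole image vanishes at $t_j$ for every $j\in S$. It then has at least $k$ roots, and is zero.

Given an LPN example $(\varphi,\sigma')$, choose $x$ uniformly from $M_S^{-1}(\varphi)$, using Gaussian elimination. Since $\varphi$ is uniform and $M_S$ is onto, $x$ is uniform. Also $(-1)^{\varphi(f)}=\pi_S(x)$, so $\E[\sigma'|x]=\rho\,\pi_S(x)$. By \eqref{eq:alpha} we have $\alpha\le\rho$. Multiplying $\sigma'$ by an independent sign of mean $\alpha/\rho$ therefore gives an $S$-example. If $\sigma'$ is an independent uniform sign, the same procedure gives a draw from $Q_0$.

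The test of Proposition~\ref{prop:test} now accepts LPN examples with probability at least $0.6\,(1-L/n)$, and uniformly labeled examples with probability at most $0.01$. Its total size is $\mathrm{poly}(m)\le2^{C'\sqrt\kappa}$, for a constant $C'$ that depends only on $C$ and $\tau$. For large $m$ this contradicts Assumption~\ref{as:lpn}. \qed

\subsection{Proof of Thm.~\ref{thm:sparse}}

Choose a constant arity $r\ge4\log_2(1/\rho)/\gamma$ that is large enough for Assumption~\ref{as:sparse} to apply with $n^{5/\gamma}$ examples and $\zeta=\gamma/2$. Let $k=r^2$. Then $N\le(\Lambda+1)^{k}$, so \eqref{eq:N} holds.

Take $s_1=\cdots=s_L=s$, the sparse LPN secret. If $\bar s$ is the average value of $s$, then $\Pr[A]=p(1+\bar s)^L$. By Chebyshev's inequality, $|\bar s|\le1/(2L)$ with probability at least $1-4L^2/n$, and in that case the secret is balanced. So with probability $1/2-o(1)$, the secret is balanced and $s(1)=1$. Call such a secret \emph{good}.

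We first prepare $m^2\Lambda$ examples of each of the arities $r$ and $r-1$. To obtain one of arity $r-1$, read a block of $nm$ source examples, take the first whose initial index is $1$, and delete that index. For a good secret, the result is a correctly distributed example of arity $r-1$. If some block contains no such example, we reject. This has probability at most $m^2\Lambda e^{-m}$, and is independent of the secret. In total we read at most $m^5\le n^{5/\gamma}$ source examples.

Given $S$ with $|S|\ge r^2$, let $q=\lceil|S|/r\rceil$. Since $0\le qr-|S|<r\le q$, we can write $|S|$ as a sum of $q$ terms, each equal to $r$ or $r-1$. Take $q$ unused examples of these arities, and place their indices in the positions of $S$. Fill the other positions uniformly, and let $\sigma'$ be the product of the $q$ labels. Then $x$ is uniform, and for a good secret $\E[\sigma'|x]=\rho^q\pi_S(x)$. By the choice of $r$ and \eqref{eq:alpha},
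\[
\rho^q\ge\rho^{1+\Lambda/r}\ge\rho\,m^{-\gamma/4}\ge\alpha .
\]
Multiplying $\sigma'$ by an independent sign of mean $\alpha/\rho^q$ therefore gives an $S$-example. If the source's labels are uniform, we again get a draw from $Q_0$.

The test of Proposition~\ref{prop:test} thus accepts sparse LPN examples with probability at least $0.3-o(1)$, and uniformly labeled examples with probability at most $0.01$. Its size is $(2^Bm)^C\,\mathrm{poly}(m)$. Since $n\le m$, we have $n^{1-\zeta}\ge nm^{-\gamma/2}\ge Bm^{\gamma/2}$, so this size is at most $2^{n^{1-\zeta}}$ for large $m$. This contradicts Assumption~\ref{as:sparse}. \qed

\appendix

\section{Proof of Proposition~\ref{prop:stat}}\label{app:stat}

Both links satisfy $u(0)\in[1/2,3/4]$, and $t/10\le u(t)-u(0)\le t$ for $t\in[0,1/2]$. So the $\chi^2$-divergence of $\mathrm{Bernoulli}(u(t))$ from $\mathrm{Bernoulli}(u(0))$ is at most $6t^2$. Moreover, if the true mean is $u(0)$ or $u(t)$, a prediction on the wrong side of their midpoint has squared error at least $t^2/400$. It suffices to prove each of the two terms of the bound separately.

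\paragraph{The term $K/m$.} Let $x=e_1$ always, and let $w\in\{0,te_1\}$ with $t=\frac15\sqrt{K/m}$. Let $E$ be the event that $h(e_1)$ is at least the midpoint. If $E$ has probability greater than $\delta$ when $w=0$, we choose $w=0$. Otherwise Lemma~\ref{lem:change} applies, because $6t^2\le K/(3m)$. It shows that when $w=te_1$, the event $E$ fails with probability at least $1-1/e>\delta$. In either case, $\eps(h)\ge t^2/400=K/(10^4m)$ with probability greater than $\delta$.

\paragraph{The term $W/\sqrt m$.} We use Assouad's method. Let $D=\lceil W\sqrt m\rceil\le m$ and $t^2=D/(100m)$. Let $x$ be uniform on $e_1,\ldots,e_D$, and let $w$ be uniform in $\{0,t\}^D$. Then $\norm w^2\le D^2/(100m)\le W^2$.

Changing one coordinate of $w$ from $0$ to $t$ gives a $\chi^2$-divergence of at most $6t^2/D=0.06/m$ per example. The two samples are therefore within total variation distance $\frac12\sqrt{e^{0.06}-1}<0.2$. It follows that each $h(e_i)$ is on the wrong side of the midpoint with probability at least $0.4$. The fraction of such coordinates is then at least $0.2$ with probability at least $1/4>\delta$, and by averaging this holds for some fixed $w$. On that event,
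\[
\eps(h)\ge\frac{t^2}{2000}\ge\frac{W}{2\cdot10^5\sqrt m}.
\]
This completes the proof. \qed

\end{document}
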